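# Barrier path-following with time perturbation matches semidefinite relaxation for nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Barrier methods for nonconvex problems are regarded as local solvers. We determine how far from the global optimum they can stop, provided that they escape from saddle points. The objective is an indefinite quadratic, and the constraints are $m$ two-sided linear inequalities with a common center. The worst-case approximation ratio is $\Theta(\sqrt m)$ for the logarithmic barrier, $\Theta(m^{1/3})$ for the inverse barrier, and $(2+o(1))\ln m$ for an inverse power barrier of degree about $\ln^2 m$. The classical interior-point analysis gives $m$. The last of our ratios equals that of semidefinite relaxation with randomized rounding, and no barrier formed by summing a fixed function with increasing curvature over the constraints does better. The upper bounds extend to matrix inequalities, and reweighting gives a constant factor for concave and bilinear problems on a box. We also show that an asynchronous coordinate descent method, perturbed only by old updates arriving at random times, attains the logarithmic ratio in polynomially many sweeps.

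**Key words:** Barrier method; Global approximation ratio; Nonconvex quadratic programming; Asynchronous coordinate descent; Time perturbation

## 1 Introduction

Large nonconvex problems with inequality constraints are usually solved by local methods. Liu et al. (2019) proposed one such method, asynchronous block coordinate descent with time perturbation (ATP). It follows the path of a logarithmic barrier and delays the writes of its workers at random. They reported that it escapes from saddle points and from poor local solutions. Their analysis concerns only stationarity, so it leaves open whether such a method has any global guarantee.

We answer this question for the problem

$$\min_{x\in\mathbb R^d}\ -q(x)\qquad\text{s.t.}\quad -I\preceq A(x)\preceq I, \tag{1}$$

where $q(x)=x^{\mathrm T}Qx$, $Q$ is any symmetric matrix, and $A(x)=\sum_i x_iA_i$ with symmetric $m\times m$ matrices $A_i$. Diagonal $A_i$ give $m$ two-sided linear inequalities. Problem (1) includes box-constrained quadratic programming, maximum cut, the cut norm, and quadratic optimization over concentric ellipsoids. Linear terms and general polytopes are treated in Section 3.

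Local optimality alone gives no guarantee for problem (1). For every $\rho$, the point $(1,0)$ is a strict local maximizer of $u^2+\rho v^2$ subject to $|u\pm v|\le1$. We show that a barrier removes such traps. When the barrier parameter lies in a certain range, every second-order stationary point of the potential is globally good. A path-following method passes through this range without having to know where it is.

Our contributions are as follows:

1. For the inverse power barrier of degree $p$, where $p=0$ means the logarithmic barrier, every path of second-order points has ratio $O((p+1)m^{1/(p+2)})$ (Theorem 1). This is tight for $0\le p\le\ln m$ (Theorem 5).

2. Degree $p\approx\ln^2m$ gives ratio $(2+o(1))\ln m$ (Theorem 2). The constant 2 is optimal over all admissible barriers (Theorem 6).

3. On a box, $O(\ln d)$ local solves with a reweighted logarithmic barrier approximate $\max|q|$ within a constant factor (Theorem 3).

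4. A variant of ATP finds the required points in polynomially many sweeps. It uses no Hessians and adds no random vectors to the iterates (Theorem 4).

## 2 Related work

The known global guarantees for interior-point methods come from a single step, which optimizes over an ellipsoid inscribed at the center of the feasible set (Ye, 1992; Vavasis, 1993; Fu et al., 1998). For problem (1), this gives ratio $m$. Sharp forms of the ellipsoid inclusions were obtained recently (arXiv:2612.34341). Analyses of the subsequent iterations establish approximate first- or second-order stationarity (Ye, 1998; Hinder and Ye, 2018; Haeser et al., 2019). To our knowledge, none shows that these iterations improve the ratio.

Better ratios have come from semidefinite programming (SDP) followed by rounding. Nemirovski et al. (1999) obtained $2\ln(2m)$ for two-sided linear constraints; see also Charikar and Wirth (2004). Logarithmic ratios for matrix constraints appear in So (2011) and Juditsky and Nemirovski (2018). Constant factors on a box are due to Nesterov (1998), Ye (1999), and Alon and Naor (2006). We do not improve these ratios. We show that local optimization in the original variables attains them, with the same leading constant in the logarithmic case.

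The closest ideas are the following. Second-order conditions serve as dual certificates in analyses of low-rank SDP (Boumal et al., 2016; Mei et al., 2017), where the variables are lifted and must still be rounded. Changing an objective to improve its local optima is the principle of non-oblivious local search (Khanna et al., 1998). The factor $\ln m$ reflects the known smooth approximations of the maximum and spectral norms (Juditsky and Nemirovski, 2008). Bhattiprolu et al. (2021) related quadratic maximization to the geometry of the norm.

Saddle points can be escaped efficiently by adding noise (Jin et al., 2017), also in asynchronous coordinate descent (Bornstein et al., 2022). Without noise, randomized coordinate descent avoids nondegenerate strict saddle points asymptotically (Chen et al., 2025), while gradient descent may need exponential time (Du et al., 2017).

## 3 Problem formulation

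Let $K$ be the feasible set of problem (1), and let $q^*=\max_Kq$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

**Assumption 1** $K$ is bounded and $q^*>0$. The variables and the objective are scaled so that $\|Q\|\le1$ and $\|x\|\le\|A(x)\|_{\mathrm F}\le\kappa\|x\|$ for all $x$.

The SDP bound, which we use only in the analysis, is

$$\bar q=\max\Big\{\operatorname{tr}(QX):\ X\succeq0,\ \sum_{i,j}X_{ij}A_iA_j\preceq I\Big\}. \tag{2}$$

Taking $X=xx^{\mathrm T}$ shows that $q^*\le\bar q$. Taking the trace of the constraint gives $\operatorname{tr}X\le m$, so $\bar q\le m$.

For $p\ge0$, put $\nu=p+1$ and define

$$\psi(t)=\frac{(1-t^2)^{-p}-1}{p}\quad(p>0),\qquad \psi(t)=-\ln(1-t^2)\quad(p=0).$$

In both cases $\psi'(t)=2t(1-t^2)^{-\nu}$. On the interior of $K$, the barrier and the potential are

$$B(x)=\operatorname{tr}\psi(A(x)),\qquad \Phi_\mu(x)=-q(x)+\mu B(x). \tag{3}$$

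**Definition 1** An interior point $x$ is a *second-order point at level $\mu$* if

$$\|\nabla\Phi_\mu(x)\|\le\frac{\mu}{5\nu},\qquad\nabla^2\Phi_\mu(x)\succeq-\mu I.$$

It is *exact* if the gradient vanishes and the Hessian is positive semidefinite.

**Definition 2** A *barrier path* is a sequence $x^0,x^1,\ldots$ of second-order points at the levels $\mu_k=2^{-k}$. It is *descending* if $\Phi_{\mu_{k+1}}(x^{k+1})\le\Phi_{\mu_{k+1}}(x^k)$ for all $k$. Put $\hat x=x/\|A(x)\|\in K$, with $\hat 0=0$. The *ratio* of the path is $q^*/\sup_kq(\hat x^k)$.

**Linear terms and general polytopes.** Let $f$ be any quadratic function on a bounded polytope $P=\{x:c_j^{\mathrm T}x\le e_j,\ j\le m\}$, with minimizer $x^*$. Take an interior point $x_c$ with slacks $s_j$. Let $\sigma\ge1$ bound all the quantities $|c_j^{\mathrm T}(x-x_c)|/s_j$ on $P$. For two-sided constraints centered at $x_c$, we have $\sigma=1$. Write $f(x_c)-f(x_c+y)=y^{\mathrm T}Hy+g^{\mathrm T}y$, and apply the usual homogenization

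$$q(y_0,y)=y^{\mathrm T}Hy+y_0\,g^{\mathrm T}y,\qquad A(y_0,y)=\operatorname{diag}\big(y_0,\ c_1^{\mathrm T}y/s_1,\ldots,c_m^{\mathrm T}y/s_m\big).$$

The point $(1,x^*-x_c)/\sigma$ is feasible, so $q^*\ge(f(x_c)-f(x^*))/\sigma^2$. For any feasible $(y_0,y)$, both points $x_c\pm y$ lie in $P$, and one of them improves on $f(x_c)$ by at least $q(y_0,y)$. Thus ratio $\rho$ for problem (1) yields a point $x\in P$ with

$$f(x_c)-f(x)\ge\frac{f(x_c)-f(x^*)}{\sigma^2\rho}.$$

**Nonconvex penalties.** Liu et al. (2019) also allow penalties such as capped-$\ell_1$. No comparable guarantee is possible for these unless P = NP. Given a graph on $d$ vertices, minimize $\sum_i(\min\{|x_i|,1/2\}-x_i)$ over $x\in[0,1]^d$ with $x_i+x_j\le1$ on the edges. At $x_c=(1/3,\ldots,1/3)$, the objective is zero and $\sigma=2$ is valid. An independent set of size $n$ gives value $-n/2$. Conversely, a point of value $-V$ gives the independent set $\{i:x_i>1/2\}$ of size at least $2V$. Approximating the largest independent set within $d^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman, 2007).

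## 4 Barrier coordinate descent with time perturbation

The method has a server (Algorithm 1) and one worker per coordinate (Algorithm 2). It uses potential (3) with $p\ge1$.

**Algorithm 1** Server

```
1: x ← 0, μ ← 1
2: while μ ≥ δ do
3:   for n = 1, ..., N do
4:     repeat
5:       run one sweep on Φ_μ
6:     until an independent coin with heads probability ω shows heads
7:     record x
8:     choose i uniformly; overwrite x_i with worker i's delayed message
9:   end for
10:  μ ← μ/2
11: end while
12: return the best rescaled recorded point x/‖A(x)‖
```

**Algorithm 2** Worker $i$

```
1: α ← 0, β ← r
2: in each sweep:
3:   read the shared vector without locking, obtaining y
4:   write x_i ← x_i − η ∂_i Φ_μ(y)
5:   if |x_i − α| > r then β ← α, α ← x_i
6: when the delayed message is due:
7:   if |x_i − β| > |x_i − α| then swap α and β
8:   send α
```

### 4.1 Asynchronous sweeps

In a sweep, each worker writes once. Each entry of a vector that is read equals either its value at the start of the sweep or the value already written in that sweep. The order is arbitrary and may depend on the past, and reads may be inconsistent. A run that leaves the interior of $K$ is stopped.

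### 4.2 Time perturbation

A delayed message is a late copy of an earlier value of the coordinate. The initial values of $\alpha$ and $\beta$ correspond to starting at $(r,\ldots,r)$ and first moving to the center. Arrival times and senders are random and independent of the iterates. Unlike in the original ATP, the worker controls which old value is repeated, so that it is at a distance of order $r$ from the current value.

### 4.3 Parameters

The input includes a lower bound $\tau\in(0,1]$ on $\bar q$. Set $\delta=\tau/(6m^2)$. With $L$ from Lemma 3, define in turn

$$\Gamma=\frac{100dm}{\delta},\quad M=3+\frac{16\sqrt d\,\Gamma L}{\delta},\quad r=\frac{\delta}{16\sqrt d\,LM^2},\quad \varepsilon=\frac{\delta r}{8\sqrt d},$$

$$\eta=\frac r{L\sqrt d},\quad N=\Big\lfloor\frac{\delta}{5Lr^2}\Big\rfloor,\quad T=\frac{3(m+1)}{\eta\varepsilon^2},\quad\omega=\frac{\delta}{8N(T+1)}. \tag{4}$$

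In particular, $r\le1/(16L)$ and $2LM^2r^2=\varepsilon$. These values are chosen to keep the proof short and are not tuned.

## 5 Analyses of global accuracy and iteration complexity

### 5.1 Global accuracy

The results of this subsection apply to any method that finds second-order points. Let $t_1,\ldots,t_m$ be the eigenvalues of $A(x)$, and put

$$w_j=\frac1{1-t_j^2},\qquad a_j=\frac{t_j\psi'(t_j)}2=t_j^2w_j^\nu,\qquad b_j=\frac{\psi''(t_j)}2=w_j^\nu+2\nu w_ja_j. \tag{5}$$

Write $S=\sum_ja_j$ and $W=\max_jw_j$.

**Lemma 1** The function $B$ is convex. At every interior point $x$, and for every $y$,

$$x^{\mathrm T}\nabla B(x)=2S,\qquad y^{\mathrm T}\nabla^2B(x)y\le\operatorname{tr}\big(\psi''(A(x))A(y)^2\big).$$

Moreover, $B(x)\le S$, $\|x\|^2\le S$, and $w_j^\nu\le1+\nu a_j$.

**Proof** The first identity follows by differentiating $B(sx)=\sum_j\psi(st_j)$ at $s=1$.

Let $Y$ represent $A(y)$ in an eigenbasis of $A(x)$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) states that

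$$y^{\mathrm T}\nabla^2B(x)y=\sum_{j,l}\frac{\psi'(t_j)-\psi'(t_l)}{t_j-t_l}\,Y_{jl}^2,$$

where the quotient means $\psi''(t_j)$ when $t_j=t_l$. Each quotient is the mean of $\psi''$ between $t_j$ and $t_l$. It is positive, so $B$ is convex. The function $\psi''$ is an even power series with nonnegative coefficients, and is therefore convex. Hence the quotient is at most $(\psi''(t_j)+\psi''(t_l))/2$. Summation gives the Hessian bound.

Since $\psi'(t)/t$ increases with $|t|$, we have $\psi(t_j)\le a_j$. Also, $\|x\|^2\le\sum_jt_j^2\le S$. Finally, $w_j^\nu-1\le\nu(w_j-1)w_j^{\nu-1}=\nu a_j$. ∎

The next lemma bounds the optimum from above by the curvature of the barrier, and the current value from below by its slope.

**Lemma 2** Every second-order point $x$ at level $\mu$ satisfies

$$\bar q\le\mu\Big(\frac m2+\sum_jb_j\Big), \tag{6}$$

$$q(x)\ge\mu S-\frac{\mu\sqrt S}{10\nu}. \tag{7}$$

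**Proof** Write an optimal solution of problem (2) as $X=\sum_ly_ly_l^{\mathrm T}$, so that $\sum_lA(y_l)^2\preceq I$. Definition 1 gives $2Q\preceq\mu\nabla^2B(x)+\mu I$. Apply this to each $y_l$ and sum. By Lemma 1 and $\psi''(A(x))\succeq0$,

$$2\bar q\le\mu\operatorname{tr}\psi''(A(x))+\mu\operatorname{tr}X\le2\mu\sum_jb_j+\mu m.$$

For inequality (7), use $2\mu S-2q(x)=x^{\mathrm T}\nabla\Phi_\mu(x)\le\sqrt S\,\mu/(5\nu)$. ∎

**Theorem 1** Let $\rho_p=40(p+1)m^{1/(p+2)}$. If

$$\frac{\bar q}{6m}\le\mu\le\frac{\bar q}{3m},$$

then every second-order point at level $\mu$ satisfies $q(x)\ge\bar q/\rho_p$. Consequently, every barrier path has ratio at most $\rho_p$. On a descending path, all subsequent points satisfy $q(x^l)\ge\bar q/(3\rho_p)$.

**Proof** Put $R=\nu S$. Eq. (5) and Lemma 1 give

$$\sum_jb_j\le m+R+2RW,\qquad W\le(1+R)^{1/\nu}.$$

Since $\bar q/\mu\ge3m$, inequality (6) implies

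$$m\le R+2R(1+R)^{1/\nu}.$$

The right-hand side is at most $5R$ when $R\le1$, and at most $5R^{1+1/\nu}$ when $R>1$. In both cases $R\ge m^{\nu/(\nu+1)}/5$. Therefore

$$S\ge\frac1{5\nu},\qquad\mu S\ge\frac{\bar q}{30\nu m^{1/(\nu+1)}}=\frac{4\bar q}{3\rho_p}.$$

The first bound and inequality (7) give $q(x)\ge3\mu S/4$. The second then gives $q(x)\ge\bar q/\rho_p$. Because $0<\bar q\le m$, the stated interval contains some $\mu_k$. Also, $q(\hat x^k)\ge q(x^k)$, which proves the bound on the ratio.

Decreasing $\mu$ does not increase the potential, since $B\ge0$. On a descending path, for $l>k$ and with $S$ evaluated at $x^k$, we obtain

$$q(x^l)\ge-\Phi_{\mu_l}(x^l)\ge-\Phi_{\mu_k/2}(x^k)\ge q(x^k)-\frac{\mu_kS}2\ge\frac{\mu_kS}4\ge\frac{\bar q}{3\rho_p}.\qquad∎$$

Taking $p=\ln m$ already gives ratio $O(\ln m)$. A higher degree and a smaller level give the sharp constant.

**Theorem 2** Let $m$ be sufficiently large, and put $\ell=\ln m$, $\theta=\sqrt\ell$, and $\nu=\lceil\ell^2\rceil$. If

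$$\frac{\bar q}{2me^{2\theta}}\le\mu\le\frac{\bar q}{me^{2\theta}},$$

then every second-order point at level $\mu$ satisfies

$$q(\hat x)\ge\frac{\bar q}{2\ln m+O(\sqrt{\ln m})},$$

with an absolute implied constant. Thus every barrier path has ratio at most $(2+o(1))\ln m$.

**Proof** If $t_j^2\le\theta/\nu$, then $w_j^\nu\le(1-\theta/\nu)^{-\nu}\le2e^\theta$. Otherwise, $w_j^\nu=a_j/t_j^2\le\nu a_j/\theta$. Hence

$$\sum_jb_j\le2me^\theta+\nu S(2W+1/\theta).$$

Inequality (6) and the upper bound on $\mu$ give

$$(1-3e^{-\theta})\,\bar q\le\mu\nu S\,(2W+1/\theta). \tag{8}$$

Next, we bound $W$. If $S\ge1$, inequality (7) gives $\bar q\ge q(x)\ge\mu S/2$. Thus $S\le4me^{2\theta}$ in all cases. By Lemma 1,

$$\nu\ln W\le\ln(1+\nu S)\le\ell+O(\theta).$$

It follows that $W=1+O(1/\ell)$ and

$$\|A(x)\|^2=1-1/W\le\ln W\le(\ell+O(\theta))/\nu.$$

Inequality (8) now gives $\mu\nu S\ge\bar q/(2+O(1/\theta))$. In particular, $S\ge me^{2\theta}/(3\nu)\ge1$. Using inequality (7) again,

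$$q(\hat x)=\frac{q(x)}{\|A(x)\|^2}\ge\frac{(1-1/(10\nu))\,\mu\nu S}{\ell+O(\theta)}\ge\frac{\bar q}{2\ell+O(\theta)}.$$

The stated interval again contains some $\mu_k$. ∎

On a box, the second-order condition can also be used to improve the weights of the barrier. The split into large and small coordinates below is modeled on truncation proofs of Grothendieck's inequality; see Pisier (2012) for a survey of that inequality.

**Theorem 3** Let $K=[-1,1]^d$. For positive diagonal matrices $D$, consider the two potentials

$$\Phi^\pm_D(x)=\mp q(x)-\frac1{24}\sum_iD_{ii}\ln(1-x_i^2).$$

Suppose that a solver returns an arbitrary exact second-order point of any such potential. After at most $2+2\log_{4/3}d$ calls, one obtains $x\in K$ and a diagonal $D$ with

$$-D\preceq Q\preceq D,\qquad |q(x)|\ge\frac{\operatorname{tr}D}{864}\ge\frac{\max\{\bar q,\ \max_K|q|\}}{864}.$$

**Proof** Start with $D=\|Q\|I$. Given $D$ with $-D\preceq Q\preceq D$, obtain the points $x^\pm$, and let $V$ be the larger of $|q(x^\pm)|$. Let $J$ be the set of indices at which $(x_i^+)^2>1/2$ or $(x_i^-)^2>1/2$.

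Use Eq. (5) with $p=0$ and $t_i=x_i^\pm$. The first- and second-order conditions give

$$\pm q(x^\pm)=\frac1{24}\sum_iD_{ii}a_i^\pm,\qquad\pm Q\preceq\frac1{24}\operatorname{diag}(D_{ii}b_i^\pm).$$

Here $a_i>1$ when $t_i^2>1/2$, and $b_i\le6$ otherwise. Thus $\sum_{i\in J}D_{ii}\le48V$. Also, $|q(z)|\le\|z\|_D^2/4$ for every $z$ that vanishes on $J$, where $\|z\|_D^2=z^{\mathrm T}Dz$.

Split any vector as $y+z$, with $y$ supported on $J$ and $z$ vanishing on $J$. Then

$$|q(y+z)|\le\|y\|_D^2+2\|y\|_D\|z\|_D+\tfrac14\|z\|_D^2\le5\|y\|_D^2+\tfrac12\|z\|_D^2.$$

Form $D'$ by multiplying the weights in $J$ by 5 and halving the others. We have shown that $-D'\preceq Q\preceq D'$ and $\operatorname{tr}D'\le\frac12\operatorname{tr}D+216V$.

If $V\ge\operatorname{tr}D/864$, stop. Otherwise $\operatorname{tr}D'<\frac34\operatorname{tr}D$, and we repeat with $D'$. The trace starts at $d\|Q\|$ and is always at least $\|Q\|$, which bounds the number of calls. The last inequality of the theorem follows from $-D\preceq Q\preceq D$. ∎

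If $Q\succeq0$, then $q(x)=|q(x)|$. If $q$ is bilinear in two groups of variables, its sign can be reversed by negating one group. In both cases, Theorem 3 gives a constant ratio for problem (1).

### 5.2 Iteration complexity

Let $p\ge1$ and $\mathcal S=\{x\in\operatorname{int}K:B(x)\le(m+1)/\delta\}$. This set is convex. Since $q\le m$ on $K$, we have $\Phi_\mu\ge-m$. Moreover, $\Phi_\mu(x)\le1$ with $\mu\ge\delta$ implies $x\in\mathcal S$.

**Lemma 3** There is an explicit $L\ge\nu$, polynomial in $m,\kappa,p$, and $1/\delta$, with the following property. The closed $(1/L)$-neighborhood $\mathcal N$ of $\mathcal S$ lies in the interior of $K$, and for $\mu\in[\delta,1]$ the first three derivatives of $\Phi_\mu$ have norm at most $L$ on $\mathcal N$.

**Proof** Put $\Lambda=1+p(m+1)/\delta$. On $\mathcal S$ we have $W^p\le\Lambda$, so $1-\|A(x)\|^2\ge\Lambda^{-1/p}\ge1/\Lambda$. A move of length at most $1/(4\kappa p\Lambda)$ stays in the interior and decreases this quantity by at most $1/(2p\Lambda)$. After such a move,

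$$W^p\le\Lambda\big(1-1/(2p)\big)^{-p}\le2\Lambda.$$

The power series of $\psi$ has nonnegative coefficients. Differentiating it term by term bounds the $j$th derivative of $B$ by $m\kappa^j\psi^{(j)}(\|A(x)\|)$. For $j\le3$, this is $O(m\kappa^3\nu^2W^{p+3})$, and $W^{p+3}\le(2\Lambda)^4$. The derivatives of $q$ are bounded by $2\sqrt m$ on $K$. Thus $L=Cm\kappa^3\nu^2\Lambda^4$ works for a large absolute constant $C$. ∎

In the next two lemmas, $\Phi=\Phi_\mu$ for a fixed $\mu\in[\delta,1]$.

**Lemma 4** Let $x\in\mathcal S$ and $g=\nabla\Phi(x)$.

1. A sweep from $x$ reads and writes only points of $\mathcal N$. Its displacement $\Delta$ satisfies

$$\|\Delta+\eta g\|\le r\|\Delta\|,\qquad\Phi(x)-\Phi(x+\Delta)\ge\tfrac12\|g\|\|\Delta\|\ge\tfrac13\eta\|g\|^2.$$

2. Suppose that all earlier sweeps started in $\mathcal S$. A delayed message then changes its coordinate by an amount between $r/2$ and $3r$ in absolute value. If $\|g\|\le\varepsilon$, it increases $\Phi$ by at most $5Lr^2$.

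**Proof** By induction on the order of writes, each coordinate moves by at most $\eta L$, and each read is within $\eta L\sqrt d=r\le1/L$ of $x$. Each read is also within $\|\Delta\|$ of $x$. Hence $|\Delta_i+\eta g_i|\le\eta L\|\Delta\|$, which gives the first inequality.

Since $r\le1/8$, it follows that $\eta\|g\|\le\frac98\|\Delta\|$ and

$$\Phi(x)-\Phi(x+\Delta)\ge\Big(1-r-\frac{\eta L}2\Big)\frac{\|\Delta\|^2}\eta\ge\frac{13}{16}\,\frac{\|\Delta\|^2}\eta.$$

These two estimates prove the rest of part 1.

A sweep moves each coordinate by at most $r$. Algorithm 2 therefore preserves the relations $|x_i-\alpha|\le r$ and $r\le|\alpha-\beta|\le2r$. The farther of $\alpha$ and $\beta$ is at a distance between $r/2$ and $3r$ from $x_i$. The increase in $\Phi$ is at most $3r\varepsilon+\frac92Lr^2\le5Lr^2$. ∎

The following argument uses the "improve or localize" principle of Jin et al. (2018).

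**Lemma 5** Suppose that the iterates between sweeps stay in $\mathcal S$. Let $z$ be an iterate with $\|\nabla\Phi(z)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2\Phi(z))<-\delta$. There is an index $i(z)$ with the following property. If the delayed message of worker $i(z)$ arrives at $z$, the subsequent sweeps decrease $\Phi$ by more than $\Gamma Lr^2$ before the gradient norm can again be at most $\varepsilon$.

**Proof** Let $v$ be a unit eigenvector of $\nabla^2\Phi(z)$ with eigenvalue $-\lambda$, where $\delta<\lambda\le L$. Choose $i=i(z)$ with $|v_i|\ge1/\sqrt d$. Put $u(x)=v^{\mathrm T}\nabla\Phi(x)$.

Let $z'$ be the first point after the message with gradient norm at most $\varepsilon$. Suppose that the sweeps leading to $z'$ decrease $\Phi$ by at most $\Gamma Lr^2$. Each of them starts with gradient norm above $\varepsilon$. By Lemma 4, the path from $z$ to $z'$ has length at most

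$$3r+2\Gamma Lr^2/\varepsilon=Mr.$$

The Hessian is $L$-Lipschitz on $\mathcal N$. Thus every move $\Delta$ on this path satisfies

$$|u(x+\Delta)-u(x)+\lambda v^{\mathrm T}\Delta|\le LMr\|\Delta\|. \tag{9}$$

For the delayed message, $\lambda|v^{\mathrm T}\Delta|\ge\delta r/(2\sqrt d)=4\varepsilon$. Hence $|u(z+\Delta)|\ge3\varepsilon-LMr\|\Delta\|$.

For a sweep, Lemma 4 gives $|v^{\mathrm T}\Delta+\eta u(x)|\le r\|\Delta\|$. Inequality (9) then gives

$$|u(x+\Delta)|\ge(1+\eta\lambda)|u(x)|-2LMr\|\Delta\|\ge|u(x)|-2LMr\|\Delta\|.$$

Summing along the path yields $|u(z')|\ge3\varepsilon-2LM^2r^2=2\varepsilon$. This contradicts the definition of $z'$. ∎

**Theorem 4** Let $p\ge1$ and $\bar q\ge\tau$. The expected number of sweeps of Algorithm 1 is polynomial in $d,m,\kappa,p$, and $1/\tau$. With probability at least $3/4$, whatever the order of reads and writes within sweeps, all iterates are strictly feasible and a second-order point is recorded at every level $\mu_k\ge\delta$. On this event, the output has value at least $\bar q/\rho_p$. For $p+1=\lceil\ln^2m\rceil$, it has value at least $\bar q/((2+o(1))\ln m)$.

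**Proof** There are at most $1+\log_2(1/\delta)\le1/\delta$ levels. The expected number of sweeps is therefore at most $N/(\delta\omega)$, which is polynomial by Eq. (4).

Call a recorded point *premature* if its gradient norm exceeds $\varepsilon$. The potential starts at zero, and neither sweeps nor reductions of $\mu$ increase it. Before the first premature point, delayed messages increase it by at most $5Lr^2N/\delta\le1$ in total. By induction with Lemma 4, the potential stays in $[-m,1]$ and the iterates between sweeps stay in $\mathcal S$ until that time.

Consider one execution of lines 4–6 before that time. At most $T$ of its sweeps start with gradient norm above $\varepsilon$, by Lemma 4. So at most $T+1$ coins are tossed at such points, and the probability that one of them shows heads is at most $\omega(T+1)$. The probability that any recorded point is premature is thus at most $\omega(T+1)N/\delta=1/8$.

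Fix a level, with recorded points $z_1,\ldots,z_N$. For $n<N$, say that a *hit* occurs if the worker chosen at $z_n$ is $i(z_n)$. If Lemma 5 does not apply, or if the run has been stopped, use index 1 and continue drawing workers. Each hit has conditional probability $1/d$, so the number of hits is binomial. By Eq. (4), its mean satisfies

$$\frac{N-1}d\ge\frac{\delta}{10dLr^2}\ge\frac{32}\delta.$$

By Chebyshev's inequality, there are at least $\delta/(20dLr^2)$ hits, except with probability $\delta/8$. Hence, with probability at least $3/4$, no point is premature and every level has this many hits.

Suppose that, on this event, all the recorded points at some level have a Hessian eigenvalue below $-\delta$. By Lemma 5, the sweeps at that level decrease the potential by more than

$$\frac{\delta}{20dLr^2}\,\Gamma Lr^2=5m.$$

However, their total decrease is at most $m+1+5Lr^2N\le m+2$, a contradiction. So some recorded point has $\nabla^2\Phi_\mu\succeq-\delta I\succeq-\mu I$. Its gradient norm is at most $\varepsilon\le\mu/(5\nu)$, so it is a second-order point.

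The intervals in Theorems 1 and 2 lie in $[\delta,1]$, and those theorems give the stated values. ∎

## 6 Worst-case instances

We now show that the ratios are sharp. All the instances have linear constraints.

Call an even $C^2$ function $\psi$ on $(-1,1)$ *admissible* if $\psi(0)=0$, $\psi(t)\to\infty$ as $t\to1$, and $\psi''$ is positive and strictly increasing on $[0,1)$. All the barriers of Section 3 are admissible.

A *trapped curve* is a continuous curve $x(\mu)$, $\mu>0$, of exact second-order points with three properties:

- It equals zero for large $\mu$.
- Its Hessian is positive definite, except at the single level where it leaves zero.
- It satisfies $q(\hat x(\mu))\le1$ for all $\mu$.

A method that tracks such a curve meets no strict saddle point, and its ratio is at least $q^*$. The scaling in Assumption 1 only reparametrizes the curve and leaves this ratio unchanged, so we omit it.

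Each instance has a distinguished coordinate $u$ and is invariant under negating all the other coordinates. On the $u$-axis, the transverse gradient and the mixed second derivatives with $u$ therefore vanish. On this axis, $q=u^2$ and $B=\sum_j\psi(g_ju)$, where $g_j\ge0$ and $\max_jg_j=1$. Thus

$$\partial_u\Phi_\mu=u\,(\mu h(u)-2),\qquad h(u)=\frac1u\sum_jg_j\psi'(g_ju).$$

The function $h$ increases strictly from $h(0)>0$ to infinity. So $\Phi_\mu$ has a unique minimizer $u(\mu)$ on the segment $0\le u<1$ of the axis. It is continuous in $\mu$ and vanishes exactly for $\mu\ge\mu_c=2/h(0)$. Since $t\psi''(t)>\psi'(t)$ for $t>0$, the axial second derivative there is positive unless $\mu=\mu_c$.

Sampling this curve at the levels $\mu_k$ gives a descending sequence. In each instance, it remains only to check that the transverse Hessian is positive definite.

### 6.1 Logarithmic and inverse power barriers

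**Theorem 5** Let $m\ge6$.

1. For each $p\ge0$, there is an instance with a trapped curve and

$$q^*\ge2+2(p+2)\Big[\Big(\frac{m-2}4\Big)^{1/(p+2)}-1\Big].$$

2. For the logarithmic barrier, there is an instance on the box $[-1,1]^m$ with a trapped curve and $q^*\ge\sqrt{m-2}$.

Together with Theorem 1, part 1 shows that the worst-case ratio is $\Theta((p+1)m^{1/(p+2)})$, uniformly for $0\le p\le\ln m$.

**Proof** For part 1, put $c=((m-2)/4)^{1/(\nu+1)}$ and $\rho=2+2(\nu+1)(c-1)$. Take $q=u^2+\rho v^2$, the constraints $|u\pm v|\le1$, and $m-2$ copies of $|v|\le1$. The point $(0,1)$ shows that $q^*\ge\rho$.

Here $\mu_c=1/2$. For $\mu\le1/2$, the curve satisfies $\mu=1/(2w^\nu)$, where $w=1/(1-u^2)$. By Eq. (5),

$$\tfrac12\partial_v^2\Phi_\mu=1+2\nu(w-1)+\frac{2c^{\nu+1}}{w^\nu}-\rho.$$

The weighted arithmetic–geometric mean inequality gives $\nu w+c^{\nu+1}w^{-\nu}\ge(\nu+1)c$. So this expression is at least 1. For $\mu>1/2$, the curve stays at zero and the second derivative increases with $\mu$.

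For part 2, use the coordinates $(x_1,x_2,y)\in[-1,1]^m$. Put $u=(x_1+x_2)/2$, $v=(x_1-x_2)/2$, and

$$q=u^2+\frac{v}{\sqrt{m-2}}\sum_iy_i.$$

The point $(1,-1,1,\ldots,1)$ has value $\sqrt{m-2}$. For $\mu\le1/2$, the curve satisfies $\mu=1/(2w)$. Half of the transverse Hessian is the quadratic form

$$(2w-1)v^2+\frac{\|y\|^2}{2w}-\frac{v}{\sqrt{m-2}}\sum_iy_i.$$

The last term is at most $|v|\|y\|$ in absolute value, and $4(2w-1)/(2w)\ge2>1$. So the form is positive definite. The case $\mu>1/2$ follows as before. ∎

### 6.2 All admissible barriers

**Theorem 6** For every sufficiently large $m$, there is one instance with two variables and $m$ two-sided constraints that has $q^*\ge(2-o(1))\ln m$ and has a trapped curve for every admissible barrier. Hence the best worst-case ratio among admissible barriers is $(2+o(1))\ln m$.

**Proof** Let $n=\lfloor m/2\rfloor$ and $J=\lceil\ln n\rceil$. Let $Z$ be the absolute value of a standard Gaussian variable. Define $\gamma_j$ by $\Pr(Z\ge\gamma_j)=j/n$, with $\gamma_0=\infty$ and $\gamma_n=0$. Put

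$$g_j=\frac{\min\{\gamma_j,\gamma_J\}}{\gamma_J},\qquad\rho=\frac{\gamma_J^2}{1+1/J}=(2-o(1))\ln m.$$

Take $q=u^2+(\rho-1)v^2$ and the constraints $|g_ju\pm v|\le1$ for $1\le j\le n$. If $m$ is odd, add $|v|\le1$, which only increases the transverse Hessian. The point $(0,1)$ shows that $q^*\ge\rho-1$.

We first prove that

$$\rho\sum_{j=1}^ng_j(g_j-a)_+\le\#\{j:g_j\ge a\}\qquad(0\le a\le1). \tag{10}$$

Put $s=a\gamma_J$. The count on the right is $n_s=\lfloor n\Pr(Z\ge s)\rfloor\ge J$. Gaussian integration by parts (Stein's identity) gives $\mathbb E[Z(Z-s)_+]=\Pr(Z\ge s)$. The function $t(t-s)_+$ is nondecreasing for $t\ge0$, and each interval $[\gamma_j,\gamma_{j-1})$ has probability $1/n$. Therefore

$$\gamma_J^2\sum_jg_j(g_j-a)_+\le\sum_j\gamma_j(\gamma_j-s)_+\le n\Pr(Z\ge s)\le(1+1/J)\,n_s.$$

This is inequality (10).

Fix an admissible $\psi$ and $u\in(0,1)$. Since $\psi''$ is positive and increasing, there is a positive measure $\lambda$ on $[0,1]$ with $\psi''(gu)=\lambda([0,g])$ for $0\le g\le1$. Integrating gives $\psi'(gu)/u=\int(g-a)_+\,\mathrm d\lambda(a)$. We integrate inequality (10) against $\lambda$ to obtain

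$$\sum_j\psi''(g_ju)\ge\frac\rho u\sum_jg_j\psi'(g_ju).$$

Each $g_j$ occurs in two constraints. For $\mu<\mu_c$, stationarity on the axis therefore reads $\mu\sum_jg_j\psi'(g_ju)=u$. Thus

$$\tfrac12\partial_v^2\Phi_\mu\ge\mu\sum_j\psi''(g_ju)-(\rho-1)\ge1.$$

The same bound holds at $\mu_c$ by continuity, and for larger $\mu$ by monotonicity. So the curve is trapped. Theorem 2 supplies the matching upper bound. ∎

## 7 Conclusions

For quadratic objectives under symmetric constraints, following a barrier path while escaping from saddle points is a global approximation method. Its accuracy depends on the shape of the barrier. The logarithmic barrier has worst-case ratio $\Theta(\sqrt m)$. An inverse power barrier of high degree has ratio $(2+o(1))\ln m$, which matches semidefinite rounding and is optimal among admissible barriers. Randomly timed stale writes are enough to provide the required escape.

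The results have three limitations. General polytopes incur the asymmetry factor $\sigma^2$. The bound in Theorem 4 has high degree and depends on $\kappa$ and $1/\tau$, so it does not establish a speed advantage over SDP solvers. Finally, our workers select which old value to repeat, and we do not know whether unrestricted random delays give a polynomial bound.
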